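\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}[prop]{Remark}
\newtheorem{alg}[prop]{Algorithm}
\newcommand{\IR}{\mathbb R}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\IE}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\tO}{\widetilde O}
\newcommand{\dmin}{\delta_{\min}}

\title{Matrix balancing recovers point-set correspondence beyond small curl}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport matches $n$ points to their deformed copies when the curl of the deformation is of order $1/n$, and it fails for volume-preserving deformations of any fixed size. We show that the entropic central path does not share this limitation. For a random point-set on the $d$-dimensional torus, the balanced Gaussian kernel matrix contains the divergence-free part of the deformation as a second-order term. An annealing scheme which amplifies this term recovers the exact correspondence in $O(\log\log n)$ matrix balancings, for all smooth volume-preserving deformations in a neighbourhood of the identity that is independent of $n$. For general $C^s$ diffeomorphisms we find a sharp transition at the noise level $n^{-1/(2s+d-2)}$, which is far above the spacing of the points. Below this level every deformation can be recovered, whatever its curl. Above it, no method can recover more than the optimal transport factor of the deformation in the worst case.
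\end{abstract}

\section{Introduction}

In point-set registration one observes a set $Z=\{z_1,\ldots,z_n\}$ and an unlabeled, possibly noisy, copy $Y$ of $T(Z)$. Both the deformation $T$ and the correspondence have to be found. If $T$ is the gradient of a convex function, then the true correspondence solves the quadratic optimal transport problem. Chen, Lin and Chern \cite{CLC} showed that this remains true while the product of $n$ and the curl of $T$ is small. Wijesinghe and Chen \cite{WC} built a registration method on this mechanism. They balance the matrices $\exp(-t|y_i-z_j|^2)$ along a central path $t\to\infty$, and their fastest variant updates the transformation while $t$ increases. They single out the question of which transformations allow the correspondence to be reconstructed.

Alternating a soft assignment with an update of the deformation is the standard approach to non-rigid registration. It underlies robust point matching \cite{CR}, coherent point drift \cite{MS}, and later methods with divergence-free fields \cite{ELC} or unbalanced transport \cite{ZZLJ}. We know of no recovery guarantee for a method of this kind. The existing theory treats a known map \cite{KNW,SO}, a finite-dimensional family of maps (linear \cite{PWC}, orthogonal \cite{WWXY} or scalar affine \cite{GKM}), or gradients of convex functions \cite{SS}. When $T$ is known, exact recovery is governed by the noise level $n^{-2/d}$, and almost exact recovery by $n^{-1/d}$ \cite{KNW,WWXY,SO}.

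The restriction to gradients has a reason. By polar factorization \cite{Bre,McC}, $T$ is an optimal transport map composed with a volume-preserving map, and the second factor has no effect on the distribution of $Y$. It can be seen only in the sampling fluctuations which $Y$ inherits from $Z$. The purpose of this paper is to show that matrix balancing reads these fluctuations, and to determine when they can be read at all.

\subsection{Contributions}

We work with independent uniform points on the torus, deformations of class $C^s$, and Gaussian noise of size $\sigma$.

First, we prove a recovery guarantee for annealed matrix balancing (Theorem~\ref{main}). For volume-preserving deformations, the basin of attraction has a radius independent of $n$, and $O(\log\log n)$ balancings suffice. The correspondence is recovered at the same noise exponents as if $T$ were known. The deformation is recovered whenever $\sigma\to0$, however slowly. Without volume preservation, a bounded number of balancings suffices in a basin of radius almost
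\begin{equation}\label{star}
\sigma_*:=n^{-1/(2s+d-2)}.
\end{equation}

Second, we remove every smallness assumption on $T$. If $\sigma$ is polynomially smaller than $\sigma_*$, a search of polynomial size produces a starting map in this basin (Theorem~\ref{global}).

Third, we prove that the exponent in (\ref{star}) is optimal (Theorem~\ref{lower}). If $\sigma$ is polynomially larger than $\sigma_*$, two deformations with the same optimal transport factor become indistinguishable after a perturbation that is small in $C^s$. The minimax error therefore jumps from a negative power of $n$ to a constant. For $d=3$ and $s=5$ the jump occurs at $n^{-1/11}$, while the spacing of the points is $n^{-1/3}$.

Several ingredients come from earlier work. Coarse-to-fine correlation is classical in particle image velocimetry \cite{SR} and in optical flow, where it was analysed under a local rigidity hypothesis \cite{LC}. The subtraction of the self-transport is that of the Sinkhorn divergence \cite{Fey}. The linearized balancing equations at fixed $t$ appear in \cite{CL,LLMST}; we need a nonlinear estimate that loses only powers of $\log t$. Our schedule is of Nash--Moser type, the starting map is in the spirit of geometric hashing \cite{LW}, and the lower bound uses an expansion of Han and Niles-Weed \cite{HNW}.

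Section~\ref{sec2} states the algorithm and the theorems. Section~\ref{sec3} analyses matrix balancing and proves Theorem~\ref{main}. Section~\ref{sec4} proves the other two theorems. Three probabilistic arguments are placed in the appendix.

\subsection{Notations}

We fix integers $d\ge2$ and $s\ge d+2$, and numbers $L\ge1$ and $\gamma\in(0,1/100]$. The positive constants $c,C$ depend only on these. Let $\Omega=\IR^d/\IZ^d$, with distance $|x-z|$. A density is identified with its measure, so $1$ is Lebesgue measure. Push-forward is written $T_\#$, and $K_r$ is the periodized Gaussian with covariance $r^2I$. Put $\epsilon_r=(nr^d)^{-1/2}$.

Let $S_N$ be the Fourier multiplier $\varphi(k/N)$, where $\varphi$ is smooth and radial, equals $1$ for $|k|\le1$, and vanishes for $|k|\ge2$. We use freely that $\|h-S_Nh\|_\infty\le CN^{-j}\|D^jh\|_\infty$, and that $\|D^jh\|_\infty\le CN^j\|h\|_\infty$ for trigonometric polynomials of degree at most $N$. Let $Q=\nabla\Delta^{-1}\mathrm{div}$ and $P=I-Q$ be the projections onto gradients and onto divergence-free fields. On polynomials of degree at most $N\ge2$, both have norm at most $C\log N$ in $L^\infty$.

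For $0<r\le1$, a function $h$ and a measure $g$, set
\[
\|h\|_r=\sum_{j\le s}r^j\|D^jh\|_\infty,\qquad
|g|_{r,m}=\sup\Big\{|\langle g,h\rangle|:\sum_{j\le m}r^j\|D^jh\|_{L^1}\le1\Big\},\qquad |g|_r=|g|_{r,s}.
\]
Then $|g|_r\le\|g\|_\infty$. The product and chain rules give
\begin{equation}\label{rules}
|hg|_r\le C\|h\|_r|g|_r,\qquad
\|k*g\|_r\le C|g|_r\sum_{j\le2s}r^j\|D^jk\|_{L^1},\qquad
|\Psi_\#g|_r\le C_\Psi|g|_r .
\end{equation}
Here $\Psi$ is a diffeomorphism, and $C_\Psi$ is polynomial in $\|D\Psi\|_{C^{s-1}}$ and $\|(D\Psi)^{-1}\|_\infty$.

\section{Optimal transport and the central path}\label{sec2}

\subsection{Random point-sets under deformations}

Let $\cD(L)$ be the set of diffeomorphisms $T=\id+v$ of $\Omega$, with $v:\Omega\to\IR^d$, such that $\|v\|_{C^s}\le L$ and $\|(DT)^{-1}\|_\infty\le L$. Let $z_1,\ldots,z_n$ be independent and uniform in $\Omega$, and let
\[
y_i=T(z_i)+\sigma\xi_i,\qquad i=1,\ldots,n,
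\]
where $\sigma\ge0$ and the $\xi_i$ are independent standard Gaussian vectors. We observe $Z$ and the unordered set $Y=\{y_i\}$. Their empirical measures are $\mu=1+f$ and $\nu$.

The template $Z$ is drawn first, and $T$ may depend on it. Accordingly, we say that a statement holds \emph{with probability $1-p$ for all $T$} if there is an event for $Z$, of probability at least $1-p$, on which the statement holds for each $T\in\cD(L)$ with probability at least $1-p$ over the noise.

\begin{rem}[Failure of a single assignment]\label{fail}
Fix a volume-preserving $T$ whose fixed points form a null set, such as the shear $z\mapsto z+\delta_0(\sin2\pi z^{(2)},0,\ldots,0)$. Let $\sigma\to0$. Both $\mu$ and $\nu$ converge to $1$, so the mean squared displacement of the optimal assignment tends to $0$. Hence optimal transport matches only $o(n)$ points correctly, however small $\delta_0>0$ is.
\end{rem}

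\subsection{Displacements by matrix balancing}

Given $t$, let $\ell=(2t)^{-1/2}$ and $K=K_\ell$. For a point-set $X=\{x_1,\ldots,x_n\}$, the matrix $K(x_i-z_j)$ is a multiple of the periodization of $\exp(-t|x_i-z_j|^2)$. By Sinkhorn's theorem \cite{Sin}, there are vectors $\psi,\phi$, unique up to opposite constants, for which $n^{-1}e^{\psi_i}K(x_i-z_j)e^{\phi_j}$ is doubly stochastic. Define
\[
b_X(z)=\ell^2\nabla\log\sum_ie^{\psi_i}K(x_i-z),\qquad b[\Psi]=b_{\Psi(Y)}-b_Z .
\]
The vector $b_X(z_j)$ is the mean displacement of $z_j$ under the balanced matrix. The map $\Psi$ will be the current estimate of $T^{-1}$.

With $\tau_k=2\pi^2\ell^2|k|^2$, introduce the mean-zero kernels $G$ and $H=-\ell^2\nabla^2G$ by
\[
\widehat G(k)=\frac{\widehat K(k)}{1-\widehat K(k)^2},\qquad
\widehat H(k)=\frac{kk^\top}{|k|^2}\,\frac{\tau_k}{\sinh\tau_k}\qquad(k\ne0).
\]
By the symmetry of $\IZ^d$,
\[
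H(0)=\frac n\kappa I,\qquad\text{where}\quad
\kappa=nd\Big(\sum_{k\neq0}\frac{\tau_k}{\sinh\tau_k}\Big)^{-1}\asymp n\ell^d .
\]

Here is the idea, which Section~\ref{sec3} makes rigorous. If $\Psi\circ T=\id+v$ with $|v|\ll\ell$, then
\[
b[\Psi](z_j)\approx\frac1n\sum_iH(z_j-z_i)v(z_i).
\]
The terms with $i\ne j$ average to $H*v\approx Qv$, the gradient part of $v$. This is all that optimal transport sees. The term $i=j$ equals $v(z_j)/\kappa$. It is small, but it survives the projection $P$, and we multiply it by $\kappa$.

\begin{alg}[Annealed balancing]\label{alg}
Input: $Z$, $Y$, $\sigma$, a starting map $\Psi_0$ and a radius $\delta_0$. Put
\[
\dmin=\max\{\sigma^{1-\gamma},\,n^{-(1+\gamma)/d}\},
\]
and initialize $(\Psi,\delta)=(\Psi_0,\delta_0)$. While $\delta\ge\dmin$, perform the following steps.
\begin{enumerate}
\item Set $\ell=\delta^{1-2\gamma}$ and $N=\delta^{-(1+\gamma/2)/s}$. Compute $b=b[\Psi]$.
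\item Compute a vector field $u$ by one of two rules.
\begin{itemize}
\item[(V)] For volume-preserving deformations, $u=\kappa PS_N(b\mu)$.
\item[(G)] For general deformations, set $N'=\delta^{-(1+\gamma)/s}$, $M=\delta^{-1+3\gamma}$, and
\[
\Psi'=(\id-S_{N'}b)\circ\Psi,\qquad a=(I-S_M)\,b[\Psi'],\qquad u=S_Nb+\kappa PS_N(a\mu).
\]
\end{itemize}
\item Replace $\Psi$ by $\Phi\circ\Psi$, where $\Phi$ is the time-one flow of $-u$. Replace $\delta$ by $\delta^{1+\gamma/2}$.
\end{enumerate}
Output: $\Psi$, and an optimal assignment between $\Psi(Y)$ and $Z$ for the squared distance.
\end{alg}

Rule (V) fits a smooth divergence-free field to the mean displacements $b(z_j)$ and takes a step of length $\kappa$. Rule (G) first removes the gradient part by a step of length one, and then extracts the curl from the residual. Each pass uses at most three balancings. There are $O(\log\log n)$ passes, and $O(1)$ passes if $\delta_0\le\sigma_*$. Balancings and flows are treated as exact.

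\subsection{Recovery theorems}

\begin{theorem}\label{main}
Let $\dmin\le\delta_0\le c$. With probability $1-C\delta_0^{1/20}$ for all $T$, the following holds for every starting map with
\begin{equation}\label{start}
\|\Psi_0\circ T-\id\|_\infty\le L\delta_0,\qquad\|\Psi_0\circ T-\id\|_{C^s}\le L .
\end{equation}
Suppose either that $T$ and $\Psi_0$ preserve volume and rule (V) is used, or that $\delta_0\le\sigma_*^{1+6\gamma}$ and rule (G) is used. Then the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{final}
\|\Psi\circ T-\id\|_\infty\le C\dmin\log^C(1/\dmin).
\end{equation}
Moreover, with an additional failure probability $o(1)$ as $n\to\infty$:
\begin{itemize}
\item[(a)] if $\sigma\le n^{-(1+3\gamma)/d}$, the assignment is correct for all but $o(n)$ points;
\item[(b)] if $\sigma\le n^{-(2+\gamma)/d}$, the assignment is correct for every point.
\end{itemize}
\end{theorem}

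Under rule (V) one may take $\Psi_0=\id$ and a small constant $\delta_0$. This covers the shear of Remark~\ref{fail}.

\begin{theorem}\label{global}
Let $\sigma\le\sigma_*^{1+8\gamma}$ and $\delta_0=\sigma_*^{1+6\gamma}$. A search over $n^{O(1)}$ candidates produces a starting map for which Algorithm~\ref{alg} with rule (G) achieves (\ref{final}), (a) and (b), with probability $1-o(1)$ for all $T\in\cD(L)$.
\end{theorem}

\begin{theorem}\label{lower}
Let $\sigma\ge\sigma_*^{1-\gamma}$, and fix $T_0,T_1\in\cD(L)$ with $T_{0\#}1=T_{1\#}1$. With probability $1-o(1)$ over $Z$, there is a diffeomorphism $E$ with $\|E-\id\|_{C^s}=o(1)$ such that the laws of $Y$ given $Z$ under $T_0\circ E$ and under $T_1$ have total variation distance at most $1/n$.
\end{theorem}

The hypothesis of Theorem~\ref{lower} says that $T_0$ and $T_1$ have the same optimal transport factor. Taking the identity and a small shear, we see that every estimator makes an error of constant size, with probability at least $1/2-o(1)$, for some $T\in\cD(2L)$ near the identity. In particular, the guarantee for rule (V) cannot be extended to general deformations by any algorithm.

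\section{Matrix balancing}\label{sec3}

\subsection{Balancing near the uniform measure}

Let $\ell\le1/4$ and $\Lambda=\log(1/\ell)$. With $r_m=\min(1,\sqrt m\,\ell)$ we have
\begin{equation}\label{series}
G=\sum_{m\ \mathrm{odd}}(K_{\sqrt m\ell}-1),\qquad
\|D^jK_{\sqrt m\ell}\|_{L^1}\le C_jr_m^{-j}e^{-m\ell^2}\quad(j\ge1).
\end{equation}
Summation gives
\begin{equation}\label{Gb}
\ell^2\|DG\|_{L^1}\le C,\qquad \ell^j\|D^jG\|_{L^1}\le C_j\Lambda\quad(j\ge2).
\end{equation}
In this subsection only, $f$ is arbitrary. For a pair $W=(f,g)$ of complex measures of total mass zero, put
\[
[W]=|f|_\ell+|g|_\ell+\|\ell\nabla G*(g-f)\|_\ell .
\]
By (\ref{Gb}), a direct inversion of the linearized balancing equations loses a factor $1/\ell$. We use conservation of mass to reduce the loss to $\Lambda$.

\begin{prop}\label{analytic}
There is a map $\cB$ from $\{[W]<c/\Lambda\}$ to vector fields, with $\|\cB(W)\|_\ell\le1$, which is holomorphic on finite-dimensional subspaces and commutes with translations. It vanishes at $0$, and its derivative there is
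\[
\cB_1W=\ell\nabla G*(g-K*f).
\]
If $1+f$ and $1+g$ are the empirical measures of $Z$ and $X$, then $b_X=\ell\cB(W)$.
\end{prop}

\begin{proof}
For functions $\phi,\psi$ on $\Omega$, put $\theta(z,x)=\phi(z)+\psi(x)$. Inside integrals write $K$ for $K(x-z)$. We have to make the residuals
\[
E_1(z)=\int Ke^\theta(1+g)(dx)-1,\qquad E_2(x)=\int Ke^\theta(1+f)(dz)-1
\]
vanish. Write $E_1=\phi+K*\psi+K*g+A_1$ and $E_2=\psi+K*\phi+K*f+A_2$, where
\[
A_1(z)=\int K(e^\theta-1-\theta)\,dx+\int K(e^\theta-1)\,g(dx),
\]
and $A_2$ is defined symmetrically. The measure
\[
\Gamma=K(x-z)\big\{(e^\theta-1-\theta)\,1\otimes1+(e^\theta-1)(f\otimes1+1\otimes g)+e^\theta f\otimes g\big\}
\]
on $\Omega^2$ has marginals $\Gamma_1=A_1+E_1f$ and $\Gamma_2=A_2+E_2g$.

Take as unknown $U=(p,q)$, where $p=\phi+\psi$, and $q=\phi-\psi$ is taken modulo constants. Use the norm $\|U\|=\|p\|_\infty+\|\ell\nabla p\|_\ell+\|\ell\nabla q\|_\ell$. Writing kernels for their convolution operators, consider the system
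\begin{equation}\label{fix}
\begin{aligned}
p&=-(I+K)^{-1}\big(K(f+g)+A_1+A_2\big),\\
q&=-(A_1-A_2)-(I+K)G\,(g-f+\Gamma_1-\Gamma_2).
\end{aligned}
\end{equation}
The operator $(I+K)^{-1}$ is bounded on $L^\infty$ uniformly in $\ell$, since its symbol minus one is a Schwartz function of $\ell k$. So the terms of (\ref{fix}) that do not involve $A_i$ or $\Gamma_i$ have norm at most $C[W]$.

We claim that the other terms have norm at most $C\Lambda\eta^2$ when $\eta=\|U\|+[W]\le1$. We have $|\theta|\le\|U\|(1+|x-z|/\ell)$. Hence $K(e^\theta-1-\theta)$, $K(e^\theta-1)$ and $Ke^\theta$ are bounded by
\[
C\|U\|^m\ell^{-d}e^{-|x-z|/\ell},\qquad m=2,1,0\text{ respectively}.
\]
The same bounds hold for their derivatives $\ell^{i+j}D_z^iD_x^j$ with $i,j\le s+1$. This gives $\|A_i\|_\infty+\|\ell\nabla A_i\|_\ell\le C\eta^2$. Next, for a smooth $h$, apply the definition of $|\cdot|_\ell$ in each variable:
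\[
|\langle\Gamma_1-\Gamma_2,h\rangle|=\Big|\iint(h(z)-h(x))\,d\Gamma\Big|\le C\eta^2\sum_{j=1}^s\ell^j\|D^jh\|_{L^1}.
\]
There is no term $j=0$, because $\iint|h(z)-h(x)|\ell^{-d}e^{-|x-z|/\ell}\le C\ell\|Dh\|_{L^1}$. Let $h$ run over the translates of $\ell^iD^iG$, $1\le i\le s+1$. Then (\ref{Gb}) gives $\|\ell\nabla G*(\Gamma_1-\Gamma_2)\|_\ell\le C\Lambda\eta^2$, which proves the claim.

The right side of (\ref{fix}) is holomorphic in $(U,W)$. By Cauchy's estimate it is a contraction of a ball $\|U\|\le c'/\Lambda$ whenever $[W]<c/\Lambda$. The iterates from $U=0$ converge uniformly. So the fixed point is holomorphic in $W$, commutes with translations, and is real for real $W$. Put $\cB(W)=-\ell\nabla\phi$. The linear part of (\ref{fix}) gives the formula for $\cB_1$.

It remains to check that the residuals vanish. Apply $I+K$ to the first equation and $I-K$ to the second. This yields
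\[
E_1+E_2=0,\qquad E_1-E_2+K*(E_1f-E_2g)=0 .
\]
So $2E_1=-K*(E_1(f+g))$, and (\ref{rules}) gives $\|E_1\|_\ell\le C[W]\|E_1\|_\ell$. Thus $E_1=E_2=0$. For empirical measures, the values $\psi(x_i),\phi(z_j)$ therefore balance the matrix, and $E_1=0$ gives $b_X=-\ell^2\nabla\phi$.
\end{proof}

For $[W],[W']<c/(2\Lambda)$, the Schwarz lemma in one and two variables gives
\begin{equation}\label{schwarz}
\|\cB(W)-\cB_1W\|_\ell\le C\Lambda^2[W]^2,\qquad
\|\cB(W+W')-\cB(W)-\cB(W')\|_\ell\le C\Lambda^2[W][W'].
\end{equation}

\begin{rem}[Band-limited data]\label{band}
Suppose in addition that $W$ consists of trigonometric polynomials of degree at most $M'$. A multilinear map that commutes with translations adds frequencies, so the $j$-th Taylor term of $\cB(W)$ has degree at most $jM'$. Hence $\cB(W)$ is within $(C\Lambda[W])^{m+1}$, in $\|\cdot\|_\ell$, of a polynomial of degree at most $mM'$.
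\end{rem}

\subsection{Fluctuations of the point-sets}

Write $\epsilon=\epsilon_\ell$, so that $\kappa\asymp\epsilon^{-2}$. In each pass $\delta\ge\dmin$. Since $d(1-2\gamma)+2\gamma\le d(1-\gamma)$, this implies
\begin{equation}\label{small}
\epsilon\le\delta^\gamma,\qquad\sigma\le\delta^{1+\gamma},\qquad\delta^2/\ell\le\delta^{1+\gamma}.
\end{equation}
Define the noise term $\omega$ by
\begin{equation}\label{omega}
\nu=K_\sigma*T_\#1+T_\#f+\omega .
\end{equation}
The next proposition is proved in Appendix~\ref{A1}.

\begin{prop}\label{random}
With probability $1-C\delta_0^{1/20}$ for all $T$, the following hold.
\begin{itemize}
\item[(i)] For all $r\in(0,1]$,
\[
|f|_{r,s-1}\le C\log\frac1{r\delta_0}\,(\epsilon_r+\epsilon_r^2),\qquad
|\omega|_r\le C\,\frac\sigma r\log\frac1{r\delta_0}\,(\epsilon_r+\epsilon_r^2).
\]
\item[(ii)] In every pass, for every trigonometric vector field $w$ of degree at most $2\delta^{-3/10}$,
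\[
\big\|\kappa S_N\big((H*(wf))\,f\big)-S_Nw\big\|_\infty\le\delta^\gamma\|w\|_\infty .
\]
\end{itemize}
\end{prop}

We assume (i) and (ii) for the rest of this section. The argument is now deterministic, so the dependence of the iterates on the data causes no difficulty.

Write $A\lessapprox B$ for $A\le C\log^C(1/\delta)B$. Let $\tO(B)$ and $\tO_\ell(B)$ denote fields whose norm is $\lessapprox B$ in $\|\cdot\|_\infty$ and in $\|\cdot\|_\ell$, respectively. Call $\Psi$ \emph{admissible} if
\[
R:=\Psi\circ T=\id+v,\qquad\|v\|_\infty\lessapprox\delta,\qquad\|v\|_{C^s}\lessapprox1 .
\]
The constants below depend on those in this definition, and $\delta_0$ is small in terms of them. By interpolation, $\|D^jv\|_\infty\lessapprox\delta^{1-j/s}$. As $s\ge4$,
\begin{equation}\label{vb}
\|Dv\|_\infty\lessapprox\delta^{3/4},\qquad\|v\|_r\lessapprox\delta\quad\text{for }r\le\delta^{1/s}.
\end{equation}

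\subsection{Expansion of the displacement}

\begin{prop}\label{expand}
Let $\Psi$ be admissible. Put $\rho=\Psi_\#(K_\sigma*T_\#1)$ and $W_1=(0,\rho-1)$. Then
\begin{gather}
\ell[W_1]\lessapprox\|H*v\|_\ell+\delta^{1+\gamma},\qquad
\ell\cB(W_1)=H*v+\tO_\ell(\delta^{1+\gamma}),\label{ex1}\\
b[\Psi]=\ell\cB(W_1)+H*(vf)+\tO_\ell\big(\epsilon\delta^{1+\gamma}+\epsilon\ell[W_1]\big).\label{ex2}
\end{gather}
\end{prop}

\begin{proof}
Put $W_0=(f,f)$ and $W_2=(0,R_\#f-f+\Psi_\#\omega)$. By (\ref{omega}), the data of the pair $(Z,\Psi(Y))$ are $W_0+W_1+W_2$. Those of $(Z,Z)$ are $W_0$, and $[W_0]\lessapprox\epsilon$.

For $g=1$ and for $g=f$, Taylor's formula gives
\begin{equation}\label{taylor}
\ell^2\nabla G*(R_\#g-g)=H*(vg)+\tO_\ell(|g|_\ell\,\delta^2/\ell).
\end{equation}
Indeed, the remainder at $x$ is the integral against $g$ of
\[
z\mapsto\ell^2\int_0^1(1-\tau)\,D^2\nabla G(x-z-\tau v(z))[v(z),v(z)]\,d\tau .
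\]
The maps $\id+\tau v$ are diffeomorphisms, so (\ref{rules}), (\ref{Gb}) and (\ref{vb}) bound the remainder as stated.

Consider $W_1$. The density $T_\#1$ is bounded in $C^2$, so $\|\rho-R_\#1\|_\infty\le C\sigma^2$. Hence $\|\rho-1\|_\infty\lessapprox\delta^{3/4}$. By (\ref{taylor}), (\ref{Gb}) and (\ref{small}),
\[
\ell\cB_1W_1=H*v+\tO_\ell(\delta^{1+\gamma}).
\]
This proves the first part of (\ref{ex1}). Since $\|H*v\|_\ell\lessapprox\|v\|_\infty$, we have $[W_1]\lessapprox\delta/\ell$. The second part now follows from (\ref{schwarz}).

Consider $W_2$. The identity $h\circ R-h=\int_0^1v\cdot\nabla h\circ(\id+\tau v)\,d\tau$ gives
\[
|R_\#f-f|_\ell\lessapprox(\delta/\ell)\,|f|_{\ell,s-1}\lessapprox\epsilon\delta/\ell .
\]
For $r\ge\ell$ we have $|\Psi_\#\omega|_r\lessapprox\sigma\epsilon/r$. Apply (\ref{rules}) at scale $r_m$ to the $m$-th term of (\ref{series}):
\[
\|\ell^2\nabla G*\Psi_\#\omega\|_\ell\lessapprox\sigma\epsilon\sum_m\ell^2r_m^{-2}e^{-m\ell^2}\lessapprox\sigma\epsilon .
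\]
Also $\|H*(vf)\|_\ell\lessapprox\epsilon\delta$. Together with (\ref{taylor}), these bounds give
\[
[W_2]\lessapprox\epsilon\delta/\ell,\qquad\ell\cB_1W_2=H*(vf)+\tO_\ell(\epsilon\delta^{1+\gamma}).
\]

All three data have norm $\lessapprox\delta^\gamma$, so Proposition~\ref{analytic} applies. By (\ref{schwarz}),
\[
\cB(W_0+W_1+W_2)-\cB(W_0)=\cB(W_1)+\cB_1W_2+\tO_\ell\big(([W_0]+[W_2])([W_1]+[W_2])\big).
\]
Multiplying by $\ell$ and using $\epsilon\le\delta^\gamma$, we obtain (\ref{ex2}).
\end{proof}

\subsection{Error estimate of one pass}

\begin{prop}\label{step}
Let $\Psi$ be admissible. Under rule (V), assume that $T$ and $\Psi$ preserve volume. Under rule (G), assume that $\delta\le\sigma_*^{1+6\gamma}$. Then
\[
u=S_Nv+\tO(\delta^{1+\gamma}).
\]
\end{prop}

\begin{proof}
We first show that, for the field $v$ of any admissible map and any gradient field $a$,
\begin{equation}\label{claim}
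a=H*(vf)+\tO_\ell(\epsilon\delta^{1+\gamma})\quad\Longrightarrow\quad\kappa PS_N(a\mu)=PS_Nv+\tO(\delta^{1+\gamma}).
\end{equation}
Since $Pa=0$, we may replace $\mu$ by $f$. Let $w=S_{\delta^{-3/10}}v$. Then $\|v-w\|_\ell\lessapprox\delta^{3s/10}\le\delta^{6/5}$, so $a=H*(wf)+a'$ with $\|a'\|_\ell\lessapprox\epsilon\delta^{1+\gamma}$. As $N\ell\le1$, (\ref{rules}) gives
\[
\kappa\|S_N(a'f)\|_\infty\le C\kappa\|a'\|_\ell|f|_\ell\lessapprox\delta^{1+\gamma}.
\]
Proposition~\ref{random}(ii) handles the term $H*(wf)$, and $P$ costs a logarithm. This proves (\ref{claim}).

\emph{Rule (V).} Here $\rho=1$ and $W_1=0$. By (\ref{ex2}) and (\ref{claim}), $u=PS_Nv+\tO(\delta^{1+\gamma})$. From $\det(I+Dv)=1$ we get $\|\mathrm{div}\,v\|_\infty\lessapprox\delta^{3/2}$. The kernel of $\nabla\Delta^{-1}$ is integrable, so $Qv=\tO(\delta^{3/2})$, and the result follows.

\emph{Rule (G), gradient part.} Proposition~\ref{expand} gives $b=H*v+\tO(\delta^{1+\gamma})$. Convolution with $H$ is $Q$ followed by convolution with a Schwartz kernel of mass one at scale $\ell$. Since $\ell N'\le\delta^{1/2}$, it follows that
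\begin{equation}\label{grad}
S_{N'}b=QS_{N'}v+\tO(\delta^{1+\gamma}),\qquad S_Nb=QS_Nv+\tO(\delta^{1+\gamma}).
\end{equation}
The first error has degree at most $2N'$, and $N'^s\delta^{1+\gamma}=1$. So $\|S_{N'}b\|_{C^s}\lessapprox1$ and $\|S_{N'}b\|_\infty\lessapprox\delta$. Hence $\Psi'$ is admissible, and $\Psi'\circ T=\id+v'$ with
\begin{equation}\label{vprime}
v'=v-(S_{N'}b)\circ R=PS_{N'}v+\tO(\delta^{1+\gamma}).
\end{equation}
Convolution with $H$ annihilates the range of $P$, so $\|H*v'\|_\ell\lessapprox\delta^{1+\gamma}$. Let $\rho'$ and $W_1'$ belong to $\Psi'$. Proposition~\ref{expand} gives $\ell[W_1']\lessapprox\delta^{1+\gamma}$ and
\begin{equation}\label{bprime}
b[\Psi']=\ell\cB(W_1')+H*(v'f)+\tO_\ell(\epsilon\delta^{1+\gamma}).
\end{equation}

\emph{Rule (G), curl part.} We show that the filter $I-S_M$ keeps the second term of (\ref{bprime}) and removes the first. Since $M\ell=\delta^\gamma$,
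\[
\|S_MH*(v'f)\|_\ell\lessapprox|v'f|_{1/M}\lessapprox\delta\,\epsilon_{1/M}\le\epsilon\delta^{1+\gamma}.
\]
For the first term let $M'=\delta^{-1+4\gamma}$. We have $\delta^{1-5\gamma}\le\sigma_*$ and $4s+d+1\le5(s+d/2-1)$. Therefore
\[
\delta^{s+d/2-1-\gamma(4s+d+1)}\le\sigma_*^{s+d/2-1}=n^{-1/2},
\]
which is the same as
\begin{equation}\label{mask}
M'^{-s}\le\epsilon\delta^{1+\gamma}.
\end{equation}
Put $\overline W=(0,S_{M'}\rho'-1)$. We have $\|\rho'\|_{C^{s-1}}\lessapprox1$. By (\ref{Gb}), the $s$-th derivatives of $\ell^{j+2}D^{j+1}G*\rho'$ are $\lessapprox1$ for $0\le j\le s$. Hence $\ell[W_1'-\overline W]\lessapprox M'^{-s}$, and (\ref{schwarz}) gives
\[
\ell\cB(W_1')=\ell\cB(\overline W)+\tO_\ell(M'^{-s}).
\]
Apply Remark~\ref{band} to $\overline W$ with $m=\lceil s/\gamma\rceil$. Since $[\overline W]\lessapprox\delta^{3\gamma}$, the field $\cB(\overline W)$ is within $\delta^s\le M'^{-s}$ of a polynomial of degree at most $2mM'\le M$. The filter annihilates this polynomial. By (\ref{mask}),
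\[
a=H*(v'f)+\tO_\ell(\epsilon\delta^{1+\gamma}).
\]
Now (\ref{claim}), (\ref{vprime}) and $N'\ge2N$ give $\kappa PS_N(a\mu)=PS_Nv+\tO(\delta^{1+\gamma})$. Adding the second relation in (\ref{grad}) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Let $\delta_k$ and $\Psi_k\circ T=\id+v_k$ be the state after $k$ passes. We prove by induction that
\begin{equation}\label{ind}
\|v_k\|_\infty\le L_k\delta_k,\qquad\|v_k\|_{C^s}\le L_k,\qquad L_k=C_0^kL,
\end{equation}
where $C_0$ depends only on $d$ and $s$. The case $k=0$ is (\ref{start}). Since $\log(1/\delta_k)=(1+\gamma/2)^k\log(1/\delta_0)$, we have $L_k\le L\log^C(1/\delta_k)$. So (\ref{ind}) makes $\Psi_k$ admissible, with constants independent of $k$. Under rule (V) every $\Psi_k$ preserves volume, because each $u$ is divergence-free.

In the following, $C_1,C_2,C_3$ depend only on $d$ and $s$. For small $\delta_0$, Proposition~\ref{step} gives
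\[
\|u-S_Nv_k\|_\infty\le\delta_{k+1}=N^{-s}.
\]
This difference has degree at most $2N$, so $\|u\|_{C^s}\le C_1L_k$. Also $\|u\|_\infty\lessapprox\delta_k$, so $u$ obeys the same interpolation bounds as $v_k$. From $\id+v_{k+1}=\Phi\circ(\id+v_k)$ we get $v_{k+1}=v_k-u+\tO(\delta_k^{7/4})$. Hence
\[
\|v_{k+1}\|_\infty\le\|v_k-S_Nv_k\|_\infty+2\delta_{k+1}\le C_2L_k\delta_{k+1}.
\]
All derivatives of $u$ and $v_k$ of order less than $s$ are at most $1$, and derivatives of order $s$ enter the chain rule linearly. Gronwall's inequality for $\Phi$, followed by the chain rule for the composition, gives $\|v_{k+1}\|_{C^s}\le C_3L_k$. This proves (\ref{ind}) with $C_0=\max(C_2,C_3,1)$.

At termination $\dmin^2\le\delta_k<\dmin$. So (\ref{ind}) gives (\ref{final}), and also
\begin{equation}\label{lastD}
\|Dv_k\|_\infty\le C\dmin^{3/4}\log^C(1/\dmin).
\end{equation}
Statements (a) and (b) are deduced from (\ref{final}) and (\ref{lastD}) in Appendix~\ref{A2}. \qed

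\section{Arbitrary deformations}\label{sec4}

At scale $r$ the sampling fluctuations have relative size $\epsilon_r$. The Jacobian of a $C^s$ map can oscillate by $r^{s-1}$ at that scale. Their ratio is
\begin{equation}\label{ratio}
r^{s-1}/\epsilon_r=(r/\sigma_*)^{s+d/2-1}.
\end{equation}
Thus the fluctuations survive every deformation at scales below $\sigma_*$. We shall see that a deformation can overwrite them at scales above $\sigma_*$.

\subsection{A starting map: proof of Theorem~\ref{global}}

Let $r=\delta_0=\sigma_*^{1+6\gamma}$. Fix $\beta>0$ such that $r$, $\epsilon_r$, $\sigma/r$ and $r^{s-1}/\epsilon_r$ are all at most $n^{-\beta}$. Choose a nonzero $\chi_0\in C_c^\infty(\IR^d)$ that is orthogonal to all polynomials of degree at most $s$. Let $\chi:\IR^d\to\IR^m$ have as components $m$ translates of $\chi_0$ with disjoint supports. The constant $m$ is fixed below. For $x\in\Omega$ and a matrix $A$, define the local signatures
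\[
\chi_{x,A}(z)=\epsilon_r^{-1}r^{-d}\chi(A(z-x)/r),\qquad
F_Z(x,A)=\langle\mu,\chi_{x,A}\rangle,\qquad F_Y(x,A)=\langle\nu,\chi_{x,A}\rangle .
\]
Let $\mathcal M$ be a compact set of invertible matrices that contains all $DT(z)^{\pm1}$ with $T\in\cD(L)$. Let $\mathcal M'$ be the set of products of two of its elements. Both signatures are $Cn^{3/2}$-Lipschitz on $\Omega\times\mathcal M'$.

\emph{Step 1: signatures are transported by $T$.} We claim that, uniformly in $x\in\Omega$ and $B\in\mathcal M$,
\begin{equation}\label{sig}
F_Y(T(x),B)=F_Z(x,B\,DT(x))+O(n^{-\beta}\log n).
\end{equation}
Use (\ref{omega}) and Proposition~\ref{random}(i). The density $K_\sigma*T_\#1$ is bounded in $C^{s-1}$, so it contributes $O(r^{s-1}/\epsilon_r)$. The term $\omega$ contributes $O((\sigma/r)\log n)$. The map $w\mapsto(T(x+rw)-T(x))/r$ differs from $w\mapsto DT(x)w$ by $O(r)$ in $C^s$ on bounded sets. So $T_\#f$ contributes $\langle f,\chi_{x,B\,DT(x)}\rangle+O(r\log n)$. Since $\chi$ has mean zero, this proves (\ref{sig}).

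\emph{Step 2: distant points have different signatures.} Choose $C_4$ so that $\chi_{x,A}$ and $\chi_{x',I}$ have disjoint supports whenever $|x-x'|\ge C_4r/2$ and $A\in\mathcal M'$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{sep}
|F_Z(x',I)-F_Z(x,A)|\ge n^{-\beta/2}\quad\text{whenever }|x-x'|\ge C_4r,\ A\in\mathcal M'.
\end{equation}
Fix a triple $(x,x',A)$ with disjoint supports, and replace $Z$ by a Poisson process of intensity $n$, keeping the weights $1/n$. The coordinates of $F_Z(x',I)$ are then independent of each other and of $F_Z(x,A)$. Each has variance $\|\chi_0\|_{L^2}^2$. By the Berry--Esseen theorem, its distribution function is within $C\epsilon_r$ of a Gaussian one. So the two signatures are within $2n^{-\beta/2}$ with probability $O(n^{-\beta m/2})$. Conditioning on having $n$ points multiplies this by at most $C\sqrt n$. A net of mesh $n^{-3}$ contains $O(n^{3(2d+d^2)})$ triples. For large $m$, a union bound and the Lipschitz estimate prove (\ref{sep}).

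\emph{Step 3: the search.} For each $y$ in a grid of mesh comparable to $r$, minimize $|F_Y(y,B)-F_Z(x',I)|$ over $(x',B)$ in an $n^{-3}$-net of $\Omega\times\mathcal M$. By (\ref{sig}), the net point nearest to $(T^{-1}y,DT(T^{-1}y)^{-1})$ has value $O(n^{-\beta}\log n)$. By (\ref{sig}) and (\ref{sep}), the minimizer satisfies $|x'-T^{-1}y|<C_4r$.

Lift the differences $x'-y$ to $\IR^d$ so that neighbouring values are close, and extend them to a piecewise constant field $w$. Up to one integer vector, which does not affect a map of $\Omega$, we have $\|w-(T^{-1}-\id)\|_\infty\le Cr$. Put
\[
\Psi_0=\id+S_{r^{-1/s}}w .
\]
Then $\|\Psi_0-T^{-1}\|_\infty\le Cr$ and $\|\Psi_0-T^{-1}\|_{C^s}\le C$. So (\ref{start}) holds with a larger constant in place of $L$, and $\dmin\le\delta_0$. Theorem~\ref{main} holds simultaneously for all starting maps, and therefore applies to this one. \qed

\subsection{Indistinguishable deformations: proof of Theorem~\ref{lower}}

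We shall divide the two configurations into small groups with equal moments. The following proposition, proved in Appendix~\ref{A3}, then applies to each group.

\begin{prop}\label{mix}
For every $\beta>0$ there is an integer $m$ with the following property for large $n$. Let $k\le n$. Let $(a_i)_{i\le k}$ and $(a_i')_{i\le k}$ be points of $\IR^d$, of norm at most $n^{-\beta}$, with equal moments up to degree $m$. Then the laws of the unordered sets $\{a_i+\xi_i\}$ and $\{a_i'+\xi_i\}$ have total variation distance at most $n^{-2}$.
\end{prop}

Divide $\Omega$ into cubes $U$ of side $r\asymp\sigma_*^{1-\gamma/2}$. Choose $\beta>0$ with $r/\sigma=o(n^{-\beta})$, and take $m$ from Proposition~\ref{mix}. The map $T_0^{-1}\circ T_1$ preserves volume, so $Z'=T_0^{-1}T_1(Z)$ is also a uniform sample. The estimates below hold for all cubes simultaneously with probability $1-o(1)$, by Bernstein's inequality applied to $Z$ and $Z'$ separately.

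\emph{Step 1: groups of equal size.} Let $Z_U=Z\cap U$. On the graph of adjacent cubes, take the gradient flow with divergence $|Z'\cap U|-|Z\cap U|$. Its value on an edge is $\sum_jg(z_j')-\sum_jg(z_j)$, where $g$ is constant on cubes and is a discrete gradient of the Green function. By Parseval's identity,
\[
\sum_Ug_U^2\le Cr^d\sum_{0<|k|\le C/r}(r|k|)^{-2}\le C\log n .
\]
So the flow is $O(\sqrt{nr^d}\log n)$ on every edge. By the integrality of network flows, there is an integer flow with the same divergence and the same bound. Each cube contains $(1+o(1))nr^d$ points of each sample, so we can reassign points of $Z'$ to adjacent cubes according to this flow. We obtain a partition of $Z'$ into groups $Z_U'$ with $|Z'_U|=|Z_U|$. Each $Z'_U$ differs from $Z'\cap U$ in a fraction $O(\epsilon_r\log n)$ of its points.

\emph{Step 2: equal moments.} Fix a cube $U$ with centre $x$, and use the coordinate $w=(z-x)/r$. For multi-indices $1\le|\alpha|\le m$ put
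\[
h_\alpha(w)=\Big(DT_0(x)^{-1}\frac{T_0(x+rw)-T_0(x)}r\Big)^\alpha .
\]
Then $h_\alpha=w^\alpha+O(r)$ in $C^2$ on bounded sets. The averages of $h_\alpha$ over $Z_U$ and over $Z_U'$ differ by $O(\epsilon_r\log n)$.

Let $\vartheta\ge0$ be a nonzero smooth function supported in the interior of $[-1/2,1/2]^d$. Define $E$ on $U$ by
\[
w\mapsto w+\vartheta(w)\sum_{1\le|\alpha'|\le m}\lambda_{\alpha'}\nabla w^{\alpha'}.
\]
Regard the averages of the $h_\alpha$ over $E(Z_U)$ as a function of $\lambda$. It has bounded second derivatives near $0$, and its Jacobian at $0$ is
\[
\int\vartheta\,\nabla w^\alpha\cdot\nabla w^{\alpha'}\,dw+o(1).
\]
The integral is a positive definite matrix, since a polynomial without constant term whose gradient vanishes on an open set is zero. By the inverse function theorem, some $\lambda=O(\epsilon_r\log n)$ makes these averages equal to those over $Z_U'$. Doing this in every cube defines $E$ on $\Omega$. By (\ref{ratio}),
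\[
\|E-\id\|_{C^s}\le Cr^{1-s}\epsilon_r\log n=o(1).
\]

\emph{Step 3: comparison of the laws.} The groups $T_0E(Z_U)$ and $T_0(Z_U')$ partition $T_0E(Z)$ and $T_1(Z)$. Lifted to $\IR^d$, the two groups of a cube lie within $Cr$ of $T_0(x)$, and they have the same size and the same moments up to degree $m$. Centre them at $T_0(x)$, rescale by $\sigma$, and apply Proposition~\ref{mix}. There are at most $n$ groups, and their noises are independent. Projecting to $\Omega$ and forgetting the groups cannot increase total variation. The distance is therefore at most $1/n$. \qed

\subsection{Conclusion}

For random point-sets, the small-curl condition is a limitation of the single assignment at $t=\infty$. At finite $t$ the balanced matrix determines the whole residual deformation, and updating the deformation along the path removes the condition. The remaining obstruction is noise above $\sigma_*$ combined with an unknown Jacobian.

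The results have the following limits. They concern uniform samples on the torus, without outliers; boundaries and surfaces are not treated. The algorithm uses the long step $\kappa$, and we make no claim about classical robust point matching with unit steps. The noise threshold is sharp in its exponent only, and the lower bound uses a deformation that depends on the template. We have not tried to minimize the smoothness $s$.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{random}}\label{A1}

We use Bernstein's inequality in the following form \cite{BLM}. If $X_i$ are independent and centred, and $\sum_i\IE|X_i|^p\le p!\,VB^{p-2}$ for all integers $p\ge2$, then $|\sum_iX_i|\le C(\sqrt{V\lambda}+B\lambda)$ with probability at least $1-2e^{-\lambda}$. We also use the Maurey--Pisier inequality \cite{Pis}: for a standard Gaussian vector $\xi$ and a smooth $F$,
\[
\IE|F(\xi)-\IE F(\xi)|^p\le(C\sqrt p)^p\,\IE|\nabla F(\xi)|^p .
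\]

(i) Let $\Delta_0=S_1$ and $\Delta_j=S_{2^j}-S_{2^{j-1}}$, with kernels $k_j$. Integration by parts gives, for any measure $g$,
\begin{equation}\label{LP}
|g|_{r,m}\le C\sum_j\min\{1,(2^jr)^{-m}\}\,\|\Delta_jg\|_\infty .
\end{equation}
Since $\Delta_jg$ has degree at most $2^{j+1}$, its supremum is at most twice its maximum over a fixed grid of $C2^{jd}$ points. Put $\lambda_j=j+\log(1/\delta_0)$ and $\eta_j=\epsilon_{2^{-j}}$.

We have $\|k_j\|_\infty+\|k_j\|_{L^2}^2\le C2^{jd}$. Bernstein's inequality and a union bound over the grid give
\[
\|\Delta_jf\|_\infty\le C\lambda_j(\eta_j+\eta_j^2)
\]
with failure probability at most $2^{-j}\delta_0$. As $s-1>d$, (\ref{LP}) gives the bound on $f$.

Now fix such a $Z$ and any $T\in\cD(L)$. Write
\[
\omega=(K_\sigma*T_\#f-T_\#f)+(\nu-K_\sigma*T_\#\mu).
\]
The $j$-th block of the first term is at most $C\sigma2^j\|\Delta_jT_\#f\|_\infty\le C\sigma2^j|f|_{2^{-j}}$. The $j$-th block of the second term, at a point $x$, is $\sum_iX_i$ with $X_i=n^{-1}(k_j(x-y_i)-\IE k_j(x-y_i))$. We have
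\[
|\nabla k_j(w)|\le C2^{j(d+1)}(1+2^j|w|)^{-d-1}.
\]
Also, $T_\#\mu$ gives mass at most $C2^{-jd}(1+|f|_{2^{-j}})$ to each ball of radius $2^{-j}$. So the Maurey--Pisier inequality yields
\[
\sum_i\IE|X_i|^p\le p!\,(C\sigma2^j\eta_j^2)^p\,\eta_j^{-2}(1+|f|_{2^{-j}}).
\]
Here $1+|f|_{2^{-j}}\le C\lambda_j(1+\eta_j)^2$. Bernstein's inequality gives
\[
\|\Delta_j\omega\|_\infty\le C\sigma2^j\lambda_j(\eta_j+\eta_j^2)
\]
with failure probability at most $2^{-j}\delta_0$. As $s>d+1$, (\ref{LP}) gives the bound on $\omega$.

(ii) Fix a pass and put $N_1=\delta^{-3/10}\ge N$. For $k,k'\in\IZ^d$ let
\[
h(z,z')=e^{-2\pi\mathrm ik\cdot z}H(z-z')e^{2\pi\mathrm ik'\cdot z'},\qquad
\Theta_{kk'}=\kappa\iint h\,d(f\otimes f)-\mathbf 1_{k=k'}I .
\]
The double integral equals $n^{-2}\sum_{i,j}\bar h(z_i,z_j)$, where $\bar h$ is $h$ centred in both variables. Note that $\|H\|_{L^2}\le C\ell^{-d/2}$.

Off-diagonal terms belonging to different unordered pairs are orthogonal. Their contribution to $\Theta_{kk'}$ therefore has root mean square at most $C\kappa n^{-1}\|H\|_{L^2}\le C\ell^{d/2}$. On the diagonal,
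\[
\bar h(z,z)=\frac n\kappa\,e^{2\pi\mathrm i(k'-k)\cdot z}I+O(\|H\|_{L^2}).
\]
So the diagonal terms, less $\mathbf 1_{k=k'}I$, contribute $\widehat f(k-k')I+O(\ell^{d/2})$. Since $\IE|\widehat f(k-k')|^2\le1/n\le\ell^d$, we conclude that $\IE|\Theta_{kk'}|^2\le C\ell^d$.

The left side of (ii) is at most
\[
C\sum_{|k|,|k'|\le2N_1}|\Theta_{kk'}||\widehat w(k')|\le CN_1^{d/2}\Big(\sum_{|k|,|k'|\le2N_1}|\Theta_{kk'}|^2\Big)^{1/2}\|w\|_\infty .
\]
The coefficient of $\|w\|_\infty$ has mean at most $C(N_1^3\ell)^{d/2}\le C\delta^{1/10-2\gamma}$. It exceeds $\delta^\gamma$ with probability at most $C\delta^{1/20}$. The values of $\delta$ are deterministic and decrease at least geometrically, so the total failure probability is at most $C\delta_0^{1/20}$. \qed

\subsection{The final assignment}\label{A2}

We prove (a) and (b) of Theorem~\ref{main}. In both cases $\dmin=n^{-(1+\gamma)/d}$. Let $x_i=\Psi(y_i)=z_i+w_i$. With probability $1-o(1)$ we have $\max_i|\xi_i|\le\log n$. By (\ref{final}) and (\ref{lastD}), for large $n$,
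\begin{equation}\label{w}
|w_i|\le\varrho:=n^{-(1+\gamma/2)/d},\qquad|w_i-w_j|\le o(1)|z_i-z_j|+C\sigma\log n .
\end{equation}
Let an optimal assignment match $x_i$ to $z_{\pi(i)}$. On each cycle of $\pi$, of length $k$, its cost is at most that of the identity. By the triangle inequality,
\begin{equation}\label{cyc}
\sum_{i\in\text{cycle}}|z_{\pi(i)}-z_i|^2\le4k\varrho^2 .
\end{equation}

(a) The expected number of points with a neighbour within $n^{-(1+\gamma/4)/d}$ is $O(n^{1-\gamma/4})$. By (\ref{cyc}), at most $4n^{1-\gamma/(2d)}$ of the other points are mismatched.

(b) Let $m=\lceil4/\gamma\rceil$. By first moment bounds, with probability $1-o(1)$ no ball of radius $2m\varrho$ contains $m+1$ points of $Z$, and all distances in $Z$ exceed $n^{-(2+\gamma/2)/d}$. Then (\ref{w}) gives $|w_i-w_j|\le o(1)|z_i-z_j|$.

Suppose that $\pi$ has a cycle of length $k\ge2$. By (\ref{cyc}), its mean step is at most $2\varrho$. If $k>m$, some $m$ consecutive steps have total length at most $2m\varrho$, which is impossible. So $k\le m$, and the cycle lies in a small Euclidean ball. Its steps $q_i=z_{\pi(i)}-z_i$ sum to zero, and optimality says $\sum|w_i-q_i|^2\le\sum|w_i|^2$. For any index $j$ on the cycle, this gives
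\[
\sum_i|q_i|^2\le2\sum_i\langle w_i-w_j,q_i\rangle\le o(1)\Big(\sum_i|q_i|\Big)^2\le o(1)\,m\sum_i|q_i|^2,
\]
a contradiction. So $\pi$ is the identity. \qed

\subsection{Proof of Proposition~\ref{mix}}\label{A3}

The expansion and the tail estimate follow the method of \cite{HNW}; we include the argument. Put $\varrho=n^{-\beta}$. Let $\mathsf N_i$ be the law of $a_i+\xi_i$, let $\overline{\mathsf N}$ be the average of these laws, and let $\psi_i=d\mathsf N_i/d\overline{\mathsf N}-1$. Then $\sum_i\psi_i=0$, and each $\psi_i$ has mean zero under $\overline{\mathsf N}$. By convexity of the $\chi^2$-divergence, $\|\psi_i\|^2\le e^{4\varrho^2}-1$ in $L^2(\overline{\mathsf N})$.

It suffices to compare the samples listed in uniformly random order. The density of such a list with respect to $\overline{\mathsf N}^{\otimes k}$ is
\begin{equation}\label{hnw}
\IE_\pi\prod_j\big(1+\psi_{\pi(j)}(y_j)\big)=\sum_{J\subset\{1,\ldots,k\}}g_{|J|}(y_J),\qquad
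g_q=\IE_\pi\,\psi_{\pi(1)}\otimes\cdots\otimes\psi_{\pi(q)} .
\end{equation}
The terms of this sum are orthogonal.

\emph{High orders.} Let $\zeta$ be a standard complex Gaussian vector in the span of the $\psi_i$. Put $x_i=\langle\psi_i,\zeta\rangle$ and $\Sigma=\sum_i|x_i|^2$, and let $e_q$ be the elementary symmetric polynomial of degree $q$. Since $g_q$ is a symmetric tensor, Wick's formula gives
\[
q!\,\|g_q\|^2=\binom kq^{-2}\IE|e_q(x)|^2 .
\]
From $\sum_ix_i=0$ we get $|\prod_i(1+\lambda x_i)|\le e^{|\lambda|^2\Sigma/2}$. Cauchy's estimate then gives $|e_q(x)|^2\le(e\Sigma/q)^q$. Now use $\binom kq\ge(k/q)^q$ and $\IE(\Sigma/k)^q\le q!\max_i\|\psi_i\|^{2q}$ to obtain
\[
\binom kq\|g_q\|^2\le(C\varrho^2)^q .
\]
So the terms of (\ref{hnw}) with $|J|>q_0$ form a measure of total variation at most $(C\varrho)^{q_0+1}$. Fix $q_0$ such that this is $o(n^{-2})$. The same bound holds for $(a_i')$.

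\emph{Low orders.} For $q\le q_0$, the measure $g_q\overline{\mathsf N}^{\otimes q}$ is the average of $\bigotimes_j(\mathsf N_{i_j}-\overline{\mathsf N})$ over distinct indices $i_1,\ldots,i_q$. By inclusion--exclusion, it is a linear combination of boundedly many tensor products of the measures
\[
\mathsf M_j=k^{-1}\sum_i\mathsf N_i^{\otimes j},\qquad j\le q .
\]
The coefficients are bounded and depend only on $k$ and $q$. Expand the Gaussian density of $\mathsf N_i^{\otimes j}$ in $a_i$ to order $m$. The equality of moments shows that $\mathsf M_j$ and $\mathsf M_j'$ differ by $O(\varrho^{m+1})$ in total variation. This includes $\mathsf M_1=\overline{\mathsf N}$.

There are $O(n^{q_0})$ sets $J$ with $|J|\le q_0$, and each corresponding measure has at most $n$ tensor factors. So the low-order parts of the two laws differ by $O(n^{q_0+1}\varrho^{m+1})$. This is $o(n^{-2})$ for a sufficiently large constant $m$. \qed

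\begin{thebibliography}{99}
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Bre} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.
\bibitem{CL} G. Carlier, M. Laborde. A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.} 52, 2020.
\bibitem{CLC} P. Chen, C.-L. Lin, I-L. Chern. A perfect match condition for point-set matching problems using the optimal mass transport approach. \emph{SIAM J. Imaging Sci.} 6, 2013.
\bibitem{CR} H. Chui, A. Rangarajan. A new point matching algorithm for non-rigid registration. \emph{Comput. Vis. Image Underst.} 89, 2003.
\bibitem{ELC} M. Eisenberger, Z. L\"ahner, D. Cremers. Divergence-free shape correspondence by deformation. \emph{Comput. Graph. Forum} 38, 2019.
\bibitem{Fey} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e, G. Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{AISTATS}, 2019.
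\bibitem{GKM} T. Galstyan, A. Karagulyan, A. Minasyan. Exact permutation recovery under unknown scalar affine transformation. arXiv:2607.08628.
\bibitem{HNW} Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
\bibitem{KNW} D. Kunisky, J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567.
\bibitem{LW} Y. Lamdan, H. Wolfson. Geometric hashing: a general and efficient model-based recognition scheme. \emph{ICCV}, 1988.
\bibitem{LLMST} H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, L. T
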